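# Tracking a Changing Optimum in Joint Sensing and Routing with Logarithmic Loss per Unit of Rerouted Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rechargeable sensor network, the best division of energy between sensing and communication moves with the weather, the links and the observed events. We study how much utility must be lost in following it. Our network has synchronous slots, interference-free links, bounded rates, and concave utilities whose slopes are bounded above and away from zero. Energy budgets, energy costs, capacities and utilities may change arbitrarily in every slot. We give a deterministic algorithm that communicates only between neighbors, never overspends energy, and needs a battery holding four times the largest slot budget. We compare it with any clairvoyant plan that is feasible slot by slot. Over $T$ slots, it loses at most $O(\Lambda M)+\nu T$ of the plan's utility. Here $M$ is the value-weighted traffic that the plan adds to links, plus a term for rising transmission costs on the links it uses. The tolerance $\nu>0$ is arbitrary, and $\Lambda$ is logarithmic in the network size, the parameter range and $1/\nu$. When the parameters are polynomially bounded, the logarithmic factor is optimal in the worst case, even among centralized online controllers with unlimited buffers and batteries.

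## I. Introduction

A solar-powered radar must pay for its own measurements and for the traffic that it relays. Sensing and routing are therefore one network-wide problem. Zhang, Kurose, Liu, Towsley and Zink [1] formulated this problem for networks with non-steerable directional antennas. They extended Gallager's algorithm [2] to node-level energy costs and proved convergence when the environment is fixed.

Their reason for wanting a distributed algorithm, however, was that the environment changes. They simulated link failures and changes of utility weights. The first item in their list of future work concerns adaptation to sunshine, link quality and moving targets. A convergence theorem says little about this, since a large network may never stay fixed for long. One would like each change to cost an amount proportional to the traffic it displaces, however many other changes are in progress.

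In this paper, we show that this can be achieved up to a logarithmic factor, and that the factor is necessary. We assume synchronous slots, interference-free links, rates at most $W$, and concave utilities with slopes in $[1/W,W]$. A *plan* is a sequence of sensing rates and flows, chosen with knowledge of the future, that is feasible in every slot. Its *rerouting volume* $M$ sums the increases of its link rates, weighted by the value of the data. It also includes a term for rising transmission costs on the links the plan uses. For every horizon $T$ and every plan with utility $\mathcal U^*$, the data actually delivered by our algorithm has utility

$$\mathcal U\ \ge\ \mathcal U^*-200\,\Lambda M-\nu T,\qquad \Lambda=O\big(\log(|L|W/\nu)\big).$$

Here $|L|$ is the number of links and $\nu$ is a tolerance chosen in advance. The algorithm knows neither $T$ nor $M$, and its step size is an absolute constant.

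For example, suppose that a link fails and the plan moves traffic of rate $r$ and unit value to a detour of $h$ links. The bound grows by $O(\Lambda rh)$, once, regardless of the other traffic in the network. Changes that leave the plan feasible and do not affect its values or transmission costs add nothing to the bound.

Conversely, on a network with $2^k$ routes of $h\ge2$ hops, every online controller can be made to lose $\Omega(kh)$ against a plan with $M=h$. Thus, for polynomially bounded parameters, the optimal worst-case loss per unit of rerouting volume is $\Theta(\log|L|)$. Central control improves it by at most a constant factor.

Section II discusses earlier work. Section III gives the model, and Section IV replaces concave utilities by value classes. Section V presents the algorithm and its guarantees. Section VI derives their consequences and proves the lower bound. Extensions and conclusions follow. The two longer proofs are in the appendices.

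## II. Related Work

For fixed environments, [1] and [2] prove asymptotic convergence. Yu and Neely [3] add a proximal term to backpressure [4] and obtain an $O(1/t)$ utility gap with bounded queues. Theirs is the closest earlier algorithm to ours. It assumes fixed link capacities and utilities, and its constants depend on node degrees, squared optimal rates and Lagrange multipliers. Haeupler, Hershkowitz and Saranurak [5] compute near-optimal static flows on short paths in a number of rounds polynomial in the path length, $1/\epsilon$ and the logarithm of the network size.

Adversarial environments are treated by local balancing [6], [7] and by Lyapunov methods [8], [9]. These works allow benchmarks that switch routes freely, which in that respect are stronger than ours. In exchange, their buffers grow as the desired gap shrinks, and their additive errors depend on the buffers or maximum rates of the whole network. For energy harvesting, Huang and Neely [10] consider stochastic environments, with batteries that grow as the gap shrinks. Marašević, Stein and Zussman [11] assume that the harvest is known in advance.

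Our result differs in three ways: a) the loss is linear in the rerouting done by the benchmark, with only logarithmic dependence on the rest of the network; b) buffers and batteries hold a constant number of slots' worth of data and energy, whatever the accuracy; c) the loss has a matching lower bound. We know of no earlier guarantee with property a).

Several ingredients are borrowed.

- Weighting a bounded price by the current flow, and controlling the resulting error with entropy, is the idea of Sherman's area convexity [12]. It was developed for static problems in [13]–[15].
- The price extrapolation follows Chambolle and Pock [16].
- Following a moving benchmark with a shifted entropy comes from online algorithms [17], [18].
- Queueing delay is a familiar price in congestion control [19].
- The lower bound adapts the standard halving adversary of online learning.

The main new step is Lemma B.2, which bounds the overflow of a short store-and-forward buffer by quantities that its two end nodes can optimize separately.

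## III. System Model and Problem Formulation

The network is a directed graph $G=(V,L)$ with one or more sinks. Sinks do not sense and have no outgoing links, and data may be delivered to any sink. We write $L_I(i)$ and $L_O(i)$ for the links entering and leaving node $i$. As in [1], links do not interfere. Time is slotted, and Table I lists the quantities that form the *environment* of slot $t$. The range parameter $W\ge2$ is fixed.

**TABLE I. The environment of slot $t$**

| Symbol | Meaning |
|---|---|
| $P_i^t\ge0$ | energy budget of node $i$ |
| $S_i^t\in[0,W]$ | maximum sensing rate |
| $C_e^t\in[0,W]$ | goodput capacity of link $e$, zero when the link is down |
| $\alpha_i^{S,t},\ \alpha_e^{O,t},\ \alpha_e^{I,t}\ge0$ | energy per unit sensed, sent and received, including retransmissions |
| $U_i^t$ | concave utility on $[0,W]$, with $U_i^t(0)=0$ and slopes in $[1/W,W]$ |

The radar utility $-\omega s^{-1/2}$ of [1] is unbounded at zero. We cover it only in the shifted form $\omega\big(s_0^{-1/2}-(s_0+s)^{-1/2}\big)$, with $s_0>0$.

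Nonnegative rates $(s,f)$ are *feasible in slot $t$* if

$$s_i+\sum_{e\in L_I(i)}f_e=\sum_{e\in L_O(i)}f_e\qquad\text{at every non-sink node},\tag{1}$$

$$s_i\le S_i^t,\qquad f_e\le C_e^t,\tag{2}$$

$$\alpha_i^{S,t}s_i+\sum_{e\in L_I(i)}\alpha_e^{I,t}f_e+\sum_{e\in L_O(i)}\alpha_e^{O,t}f_e\le P_i^t.\tag{3}$$

These are the constraints of [1], and our benchmark obeys them in every slot. We measure a rise in transmission cost by

$$\kappa_e^t=1-\alpha_e^{O,t-1}/\alpha_e^{O,t}$$

if $t\ge2$ and $\alpha_e^{O,t}>\alpha_e^{O,t-1}$. Otherwise $\kappa_e^t=0$.

An online controller moves actual data and starts with empty buffers and batteries. It may store or discard data. For a horizon $T$, let $\sigma_i^t$ be the amount sensed by node $i$ in slot $t$ that reaches a sink by the end of slot $T$.

**Given:** the environment of each slot, revealed when that slot begins.

**Maximize:** $\mathcal U=\sum_{t\le T}\sum_iU_i^t(\sigma_i^t)$.

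**Constraints:**
1. Data sensed or received in a slot can be sent only in a later slot.
2. The amounts sensed and sent in each slot obey (2).
3. A node's cumulative energy use never exceeds its cumulative budget.

In our algorithm a node sees only its own environment and that of its links. It exchanges one control message in each direction per working link per slot. As in [1], we do not charge energy for control messages or computation. We assume that local convex programs are solved exactly.

## IV. Simplification: From Concave Utilities to Value Classes

The cost of losing data depends on its marginal utility. We therefore sort data into $K=\lceil2\log_2W\rceil$ classes with values

$$\theta_\ell=2^\ell/W,\qquad \ell=1,\dots,K.$$

Note that $W\le\theta_K<2W$ and $\sum_\ell\theta_\ell\le4W$. Derivatives of utilities are right derivatives.

*Definition:* A **plan** consists of nonnegative sensing rates $s_{i\ell}^{*t}$ and link rates $u_{e\ell}^t$, for $1\le t\le T$, with three properties. Each class satisfies (1). The sums over classes are feasible in slot $t$. Finally, no data is undervalued:

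$$(U_i^t)'\Big(\sum_{j>\ell}s_{ij}^{*t}\Big)\le\theta_\ell\qquad\text{whenever }s_{i\ell}^{*t}>0.\tag{4}$$

With $u^0=0$, the **utility** and **rerouting volume** of the plan are

$$\mathcal U^*=\sum_{t,i}U_i^t\Big(\sum_\ell s_{i\ell}^{*t}\Big),\qquad M=\sum_{t,e,\ell}\theta_\ell\Big[(u_{e\ell}^t-u_{e\ell}^{t-1})_++\kappa_e^tu_{e\ell}^t\Big].\tag{5}$$

Every sequence of feasible flows becomes a plan when all its data is put in class $K$. Lower classes allow less valuable data to be rerouted at a smaller charge.

For a vector $s=(s_1,\dots,s_K)\ge0$ with sum at most $W$, define

$$\tilde U_i^t(s)=\min_{a\in[0,1]^K}\Big[U_i^t\Big(\sum_\ell a_\ell s_\ell\Big)+\sum_\ell\theta_\ell(1-a_\ell)s_\ell\Big].$$

**Lemma 4.1:** The function $\tilde U_i^t$ is continuous and concave. Whenever $0\le\sigma_\ell\le s_\ell$ for all $\ell$,

$$U_i^t\Big(\sum_\ell\sigma_\ell\Big)\ge\tilde U_i^t(s)-\sum_\ell\theta_\ell(s_\ell-\sigma_\ell).\tag{6}$$

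If $s$ satisfies (4), then $\tilde U_i^t(s)=U_i^t(\sum_\ell s_\ell)$.

*Proof:* We omit $i$ and $t$. The function $\tilde U$ is a minimum of uniformly Lipschitz concave functions, and (6) follows from its definition. Taking $a=(1,\dots,1)$ gives $\tilde U(s)\le U(\sum s_\ell)$.

For the reverse inequality, lay the classes along $[0,\sum s_\ell]$ in decreasing order. By (4), $U'\le\theta_\ell$ on the interval of class $\ell$. Remove a piece of length $(1-a_\ell)s_\ell$ from that interval. The integral of $U'$ over the removed pieces is at most $\sum\theta_\ell(1-a_\ell)s_\ell$. Since $U'$ is nonincreasing, its integral over the rest is at most $U(\sum a_\ell s_\ell)$. ■

## V. Distributed Algorithm for Joint Sensing and Routing

Fix a tolerance $\nu\in(0,1]$ and put

$$\xi=\frac{\nu}{320\,W|L|},\qquad\Lambda=\ln(1+W/\xi).$$

Data travels in packets of size $\xi$, and $\hat z$ denotes $z$ rounded down to a multiple of $\xi$. The numbers $W$ and $\xi$ are the only global information that a node needs.

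### A. Node-Level Decisions

A link rate consumes energy at both ends, so we let each end choose its own version of it. For each link $e$ and class $\ell$, the sender chooses an *offer* $x_{e\ell}$ and the receiver chooses a *request* $y_{e\ell}$. A first-in first-out buffer at the sender absorbs the difference.

The local set $Z_i^t$ consists of the nonnegative vectors

$$\Big((s_{i\ell})_\ell,\ (x_{e\ell})_{e\in L_O(i),\,\ell},\ (y_{e\ell})_{e\in L_I(i),\,\ell}\Big)$$

that satisfy the constraints of node $i$, with offers on outgoing links and requests on incoming links. That is, (1) holds for each class unless $i$ is a sink, and (2) and (3) hold for the sums over classes. This set is compact and convex, and it contains zero.

Changes of rate are penalized by the shifted relative entropy

$$B(z\|z')=(z+\xi)\ln\frac{z+\xi}{z'+\xi}-z+z'.$$

### B. Link Prices

Fix a link and a class, and omit their indices. Both ends compute

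$$m^t=\hat x^t+\hat y^t+2\xi,\qquad b^t=\hat x^t-\hat y^t,$$

$$Q^t=\min\big\{\max\{Q^{t-1}+b^t,\ m^t\},\ 2m^t\big\},\qquad d^t=\frac{Q^t}{m^t}-1.\tag{7}$$

Initially $x^0=y^0=0$, $Q^0=m^0=2\xi$ and $d^0=d^{-1}=0$.

The price $d^t\in[0,1]$ is determined by a virtual backlog divided by a rate. It therefore reacts equally fast on lightly and heavily used links. Gallager's division by node traffic has a similar purpose.

Let $g(d)=d+d^2/2$, and define

$$\pi^t=2d^{t-1}-d^{t-2},\qquad\gamma^t=g(d^{t-1})-g(d^{t-2}),$$

$$c^t(x,y)=\pi^t(x-y)+(\gamma^t+3\kappa^t)(x+y).\tag{8}$$

The term $\gamma^t$ compensates for the changing denominator in (7). The term $3\kappa^t$ pays for buffered data that has become too expensive to send. Since $c^t$ is linear, it splits into a sender's part and a receiver's part.

### C. The Algorithm

In slot $t$, every node $i$ performs the following steps. Steps 3–5 are performed separately for each class.

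1. **Decide.** Choose a point of $Z_i^t$ that maximizes

$$\tilde U_i^t(s_i)-\sum_{e\in L_O(i),\,\ell}\theta_\ell\big[c_{e\ell}^t(x_{e\ell},0)+90B(x_{e\ell}\|x_{e\ell}^{t-1})\big]-\sum_{e\in L_I(i),\,\ell}\theta_\ell\big[c_{e\ell}^t(0,y_{e\ell})+90B(y_{e\ell}\|y_{e\ell}^{t-1})\big].\tag{9}$$

2. **Announce.** Exchange $\hat x^t$ and $\hat y^t$ across each link, and update (7). On a link that is down, both are zero and no message is needed.

3. **Send.** From each outgoing buffer, holding say $n$ packets, discard the oldest $\lceil\kappa_e^tn\rceil$. Then send the oldest $\hat y^t/\xi$ packets, or all of them if fewer remain.

4. **Refill.** Sense $\hat s_{i\ell}^t$ and pool it with the data just received. Append exactly $\hat x^t/\xi$ packets to each outgoing buffer. Take them from the pool while it lasts, and use blanks afterwards. Discard what is left of the pool, except at a sink, which keeps it.

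5. **Trim.** Discard the oldest packets of each buffer until its volume is at most $\min\{Q^t,\ 2(\hat x^t+\hat y^t)\}$.

Blanks are placeholders. They leave a buffer like other packets, but are not actually transmitted.

### D. Performance

**Theorem 5.1:** In every environment of Section III:

1. The algorithm satisfies the three online constraints. Node $i$ needs a battery of capacity at most $4\max_tP_i^t$.
2. A packet is sent or discarded within $5\Lambda$ slots of entering a buffer.
3. Each control message has $O(\Lambda\log W)$ bits.

*Proof:* See Appendix A. ■

**Theorem 5.2:** In every environment of Section III, for every horizon $T$ and every plan,

$$\mathcal U\ \ge\ \mathcal U^*-200\,\Lambda M-\nu T.\tag{10}$$

*Proof:* See Appendix B. ■

The bound holds for each sequence of environments separately, so the environment may react to the algorithm's past decisions. The plan's data is credited instantly, whereas the algorithm receives nothing for data that is discarded or still in transit. On the other hand, a plan cannot save energy or data for a later slot.

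## VI. Results on the Speed of Adaptation

We first turn (10) into multiplicative guarantees, and then show that its logarithmic factor cannot be removed.

### A. Persistent Routes and Drifting Environments

A *session* carries one class at a constant rate along one path during an interval of slots. Different sessions may start and stop at unrelated times. We call a plan *tight* if

$$\sum_\ell\theta_\ell s_{i\ell}^{*t}\le8\,U_i^t\Big(\sum_\ell s_{i\ell}^{*t}\Big)\qquad\text{for all }i,t.$$

For linear utilities, this holds whenever the data is put in the lowest class allowed by (4).

**Corollary 6.1:** Let a tight plan be a sum of sessions. Suppose that each session of $h$ hops lasts at least $4800\Lambda h/\epsilon$ slots, and that $\sum_t\kappa_e^t\le2$ over its lifetime on each of its links. Then

$$\mathcal U\ge(1-\epsilon)\,\mathcal U^*-\nu T.$$

*Proof:* A session with value $\theta$, rate $r$, $h$ hops and duration $\tau$ contributes at most $3\theta rh$ to $M$. By hypothesis, $200\Lambda\cdot3\theta rh\le\epsilon\theta r\tau/8$. By tightness, the products $\theta r\tau$ sum to at most $8\,\mathcal U^*$. Now apply Theorem 5.2. ■

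The next statement refers only to the environment. Let $\mathrm{OPT}_H^t$ be the largest utility of a flow that is feasible in slot $t$ and uses paths of at most $H$ hops.

**Corollary 6.2:** Suppose that slots $1,\dots,T$ are divided into phases of at least $\tau_0$ slots, with arbitrary changes between phases. Within a phase, suppose that every budget, sensing limit, capacity, energy coefficient and marginal utility $(U_i^t)'(s)$ changes by a factor in $[e^{-\beta},e^\beta]$ per slot. Then, for every $H\ge1$,

$$\mathcal U\ge\Big(1-O\big(H\Lambda/\tau_0+\sqrt{\beta H\Lambda}\big)\Big)\sum_{t\le T}\mathrm{OPT}_H^t-\nu T,$$

with an absolute implied constant.

*Proof:* Since $\mathcal U\ge0$, we may assume that $\beta H\Lambda\le1/64$. Put $\tau=\min\{\tau_0,\lceil\sqrt{H\Lambda/\beta}\,\rceil\}$, with $\tau=\tau_0$ if $\beta=0$. Cut each phase into frames of between $\tau$ and $2\tau$ slots. Within a frame, each parameter varies by a factor of at most $e^a$, where

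$$a=2\beta\tau\le4\sqrt{\beta H\Lambda}\le1/2.$$

Take a flow that is feasible in one slot of a frame and scale it by $e^{-2a}$. The scaled flow is feasible throughout the frame. By concavity, it retains in every slot at least a fraction $e^{-3a}$ of the original utility. Hence the values $\mathrm{OPT}_H^t$ in a frame differ by a factor of at most $e^{3a}$. Holding the scaled optimum of the first slot throughout each frame therefore gives

$$\mathcal U^*\ge e^{-6a}\sum_t\mathrm{OPT}_H^t.$$

Let $U_i$ be the utility in the first slot of a frame. Assign the data at position $s$ of node $i$'s sensing rate to the lowest class with $\theta_\ell\ge\min\{W,2U_i'(s)\}$. Since $e^a\le2$, throughout the frame

$$(U_i^t)'(s)\le\theta_\ell\le4U_i'(s)\le8(U_i^t)'(s).$$

Thus (4) holds and the plan is tight. Dividing each path proportionally among the classes of its source gives sessions of at most $H$ hops and at least $\tau$ slots. Over a frame, $\sum_t\kappa_e^t\le1+a\le2$. Corollary 6.1 applies with $\epsilon=4800\Lambda H/\tau$. ■

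The algorithm does not need to know $H$, $\beta$, $\epsilon$ or the phase boundaries.

### B. A Lower Bound for All Online Controllers

**Theorem 6.3:** Let $h\ge2$, $k\ge1$ and $T\ge k(h-1)$ be integers. There are a network with $h2^k$ links and a random environment with $W=2$, whose only changes are link failures, such that:

1. Every realization has a tight plan consisting of one session of $h$ hops, with $\mathcal U^*=T$ and $M=h$.
2. Every online controller has $\mathbb E[\mathcal U]\le T-k(h-1)/2$. The controller may be centralized and randomized, and may have unlimited buffers and batteries.

*Proof:* Join one sensor to one sink by $2^k$ internally disjoint paths of $h$ links, indexed by $\{0,1\}^k$. Working links have capacity one. The sensor has sensing limit one, budget one and utility $U(s)=s$. It spends one unit of energy per unit sent. All other energy coefficients are zero, and no other node senses.

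Choose $z\in\{0,1\}^k$ uniformly. Divide the first $T_0=k(h-1)$ slots into $k$ stages of $h-1$ slots. In stage $j$, the last link of path $w$ works exactly when $w$ and $z$ agree in their first $j-1$ bits. After slot $T_0$, it works only if $w=z$. All other links always work.

Path $z$ never fails. Using it at rate one in class 1, for which $\theta_1=1$, proves the first assertion.

Data that crosses the first link of a path in stage $j$ cannot cross the last link until that stage has ended. It can therefore be delivered only if its path agrees with $z$ in bit $j$. This bit is independent of everything the controller has seen by the end of stage $j$. Hence, in expectation, at most half of the data sent out in each stage is ever delivered.

The sensor sends at most $T_0$ units in the first $T_0$ slots, so the expected delivery by slot $T_0$ is at most $T_0/2$. Afterwards the sink receives at most one unit per slot. Thus $\mathbb E[\mathcal U]\le T_0/2+T-T_0$. ■

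If $T\le2^{O(k)}$ and $\nu=1/T$, then $\Lambda=O(k)$. Theorem 5.2 bounds our loss by $O(kM)$, while Theorem 6.3 forces an expected loss of at least $kM/4$ on every controller. Theorem 6.3 also rules out a fraction $1-\epsilon$ of the plan's utility when $T_0\le T<T_0/(2\epsilon)$. In this parameter range, the holding time in Corollary 6.1 therefore has the right order in the hop count, the logarithm and $1/\epsilon$ together.

Large degrees are not essential. Replacing the fans at the sensor and the sink by binary trees gives maximum degree three and adds $2k$ hops. The same proof applies to the $2^k$ paths between the trees, and the loss is still $\Omega(kM)$ when $h\ge k$.

## VII. Extensions and Variations

The proofs treat each buffer separately. They use the local sets only through their convexity, the capacity and energy constraints, and the fact that offers cover what a node senses and requests. We may therefore divide each class into $q$ types, each with its own buffers and prices. We replace $\xi$ by $\xi/q$, adjust $\Lambda$ accordingly, and measure $M$ type by type. Messages then contain $qK$ numbers. Theorems 5.1 and 5.2 are otherwise unchanged.

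### A. Prescribed Destinations

Suppose that each sensor must reach a particular sink. Use one type per destination, impose (1) for each type, and let a sink request only its own type. This gives the tracking guarantee for multiple commodities.

### B. Hop Limits and Deadlines

Unlike the algorithm of [1], ours does not keep routes loop-free. A hop limit $H$ can be enforced with types $1,\dots,H$. Sensed data is offered as type 1, and data received as type $j$ is offered as type $j+1$. Only sinks request type $H$. Every delivered packet then arrives within $5\Lambda H$ slots of being sensed, and (10) holds against plans whose paths have at most $H$ hops.

## VIII. Conclusion

We have shown that a network using only neighbor communication can follow any slot-by-slot feasible plan with a loss logarithmic per unit of rerouting volume, up to a chosen tolerance. It does so without overspending energy and with a battery of four slot budgets. For polynomially bounded parameters, no online controller has a smaller worst-case order of loss.

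Three questions remain open.

- Can a similar bound hold against plans that use large batteries to smooth a rapidly varying harvest?
- Can routes be kept loop-free, and can the nodes operate asynchronously?
- Our constants were chosen for short proofs, and we have not simulated the algorithm. How small can the coefficient 90 in (9) be in practice?

## References

[1] C. Zhang, J. Kurose, Y. Liu, D. Towsley, and M. Zink, "A distributed algorithm for joint sensing and routing in wireless networks with non-steerable directional antennas," UMass CMPSCI Technical Report 06-12, 2006.

[2] R. G. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Trans. Communications*, 1977.

[3] H. Yu and M. J. Neely, "A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths," arXiv:1701.04519.

[4] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, 1992.

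[5] B. Haeupler, D. E. Hershkowitz, and T. Saranurak, "Maximum length-constrained flows and disjoint paths: Distributed, deterministic and fast," arXiv:2111.01422.

[6] B. Awerbuch and T. Leighton, "Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks," in *STOC*, 1994.

[7] B. Awerbuch, A. Brinkmann, and C. Scheideler, "Anycasting in adversarial systems: Routing and admission control," in *ICALP*, 2003.

[8] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," in *IEEE CDC*, 2010.

[9] Q. Liang and E. Modiano, "Network utility maximization in adversarial environments," in *IEEE INFOCOM*, 2018.

[10] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Networking*, 2013.

[11] J. Marašević, C. Stein, and G. Zussman, "Max-min fair rate allocation and routing in energy harvesting networks: Algorithmic analysis," arXiv:1406.3671.

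[12] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," in *STOC*, 2017.

[13] A. Jambulapati, A. Sidford, and K. Tian, "A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport," in *NeurIPS*, 2019.

[14] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," arXiv:2303.15627.

[15] L. Chen, A. Graur, and A. Sidford, "Accelerated approximate optimization of multi-commodity flows on directed graphs," arXiv:2503.24373.

[16] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Mathematical Imaging and Vision*, 2011.

[17] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

[18] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *SODA*, 2014.

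[19] S. H. Low, L. L. Peterson, and L. Wang, "Understanding TCP Vegas: A duality model," *J. ACM*, 2002.

## Appendix A: Proof of Theorem 5.1

Sending precedes refilling, so data crosses at most one link per slot. The amounts sensed and sent are at most $s$ and $y$, so they obey (2). A control message consists of $K$ integers in $[0,W/\xi]$, which proves the third assertion.

*Energy.* Consider one buffer. Let $R^t$ be its volume, including blanks, at the end of slot $t$. Let $\bar R^t$ be its volume after the discard in Step 3. Since $\bar R^t\le(1-\kappa^t)R^{t-1}$,

$$\alpha^{O,t}\bar R^t\le\alpha^{O,t-1}R^{t-1},\tag{A1}$$

where both sides are zero for $t=1$.

Define the reserve of node $i$ by $E_i^0=0$ and

$$E_i^t=\sum_{e\in L_O(i),\,\ell}\alpha_e^{O,t}R_{e\ell}^t.$$

For each buffer, the volume sent plus $R^t$ is at most $\bar R^t+\hat x^t$. Together with (A1) and the energy constraint in $Z_i^t$, this gives

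$$(\text{energy spent by }i\text{ in slot }t)+E_i^t\le P_i^t+E_i^{t-1}.$$

Thus the node never overspends, and it needs to carry only $E_i^t$ into the next slot.

If $\bar R^t\ge\hat y^t$, then $R^t\le\bar R^t-\hat y^t+\hat x^t$. Step 5 gives $R^t\le2\hat x^t+2\hat y^t$. Adding twice the first inequality to the second yields

$$R^t\le\tfrac23\bar R^t+\tfrac43\hat x^t.$$

This also holds if $\bar R^t<\hat y^t$, since then $R^t\le\hat x^t$. Therefore $E_i^t\le\frac23E_i^{t-1}+\frac43P_i^t$. By induction, $E_i^t\le4\max_vP_i^v$.

*Delay.* Suppose that a packet appended in slot $t$ is still present at the end of slot $t+w$. At the end of slot $v\in[t,t+w]$, let $O^v$ be the volume in the buffer that was appended by slot $t$, and let $N^v$ be the rest.

Packets leave oldest first, and $O^v>0$. So for $v>t$ we have $N^v-N^{v-1}=\hat x^v$ and $O^{v-1}-O^v\ge\hat y^v$. Step 5 now implies

$$O^v+N^v\le2(N^v-N^{v-1})+2(O^{v-1}-O^v).$$

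Hence in each such slot either $O^v\le\frac23O^{v-1}$ or $N^v>2N^{v-1}$. Both sequences are monotone, and their terms are multiples of $\xi$ in $[0,4W]$. Since $\Lambda\ge\ln1280$,

$$w+1\le\log_{3/2}(4W/\xi)+\log_2(4W/\xi)+2\le5\Lambda.\qquad■$$

## Appendix B: Proof of Theorem 5.2

We use four lemmas. The first three bound the data lost in a buffer by the charges in (9). The fourth bounds the corresponding charges for the plan.

All four concern one link and one class, whose indices we omit. Sums over $t$ run from 1 to $T$ unless indicated otherwise. Put

$$J^t=B(x^t\|x^{t-1})+B(y^t\|y^{t-1}).$$

**Lemma B.1:** For $z,z'\ge0$ and $w\in[0,1]$,

$$w|z-z'|\le\tfrac1{12}\big(\min\{z,z'\}+\xi\big)w^2+12B(z\|z').$$

*Proof:* Put $\mu=\min\{z,z'\}+\xi$ and $r=|z-z'|$. Taylor's theorem gives $B(z\|z')\ge r^2/(2(\mu+r))$.

If $r\ge\mu$, then $B(z\|z')\ge r/4$, which suffices. If $r<\mu$, then $B(z\|z')\ge r^2/(4\mu)$, and the claim follows from $wr\le\mu w^2/12+3r^2/\mu$. ■

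Let $D^t=(Q^{t-1}+b^t-2m^t)_+$ be the overflow of the virtual backlog.

**Lemma B.2:** For any nonnegative sequences of offers and requests,

$$\sum_tD^t+Q^T\le\sum_t\big[\pi^t(x^t-y^t)+\gamma^t(x^t+y^t)+63J^t\big]+5(x^T+y^T)+31\xi T.$$

*Proof:* Put $\delta^t=d^t-d^{t-1}$. Then $\delta^0=\gamma^1=0$, $|\delta^t|\le1$ and $|\gamma^{t+1}|\le\min\{2|\delta^t|,\,3/2\}$.

*Step 1: an identity for the overflow.* If (7) clips the backlog downward, then $d^t=1$. If it clips upward, then $d^t=0$. In every case,

$$d^t(Q^t-Q^{t-1})=d^tb^t-D^t.$$

Also, since $Q^{t-1}=m^{t-1}(1+d^{t-1})$,

$$\delta^tQ^{t-1}=m^{t-1}\big(\gamma^{t+1}-\tfrac12(\delta^t)^2\big).$$

The two left sides add up to $d^tQ^t-d^{t-1}Q^{t-1}$, whose sum over $t$ is $d^TQ^T\ge0$. Writing $\Gamma=\sum_tm^{t-1}(\delta^t)^2$, we obtain

$$\sum_tD^t+\tfrac12\Gamma\le\sum_t\big(d^tb^t+\gamma^{t+1}m^{t-1}\big).\tag{B1}$$

*Step 2: comparison with the charges.* Since $d^t-\pi^t=\delta^t-\delta^{t-1}$, the right side of (B1) minus $\sum_t(\pi^tb^t+\gamma^tm^t)$ equals

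$$\sum_{t=1}^T\gamma^{t+1}(m^{t-1}-m^t)+\sum_{t=1}^{T-1}\big[\delta^t(b^t-b^{t+1})+\gamma^{t+1}(m^t-m^{t+1})\big]+\delta^Tb^T+\gamma^{T+1}m^T.$$

Define

$$\Delta^t=|\hat x^t-\hat x^{t-1}|+|\hat y^t-\hat y^{t-1}|,\qquad A=\sum_{t=1}^T|\delta^t|\Delta^t,\qquad A'=\sum_{t=1}^{T-1}|\delta^t|\Delta^{t+1}.$$

Both $|m^t-m^{t-1}|$ and $|b^t-b^{t-1}|$ are at most $\Delta^t$, and $|b^T|\le m^T$. Therefore

$$\sum_tD^t+\tfrac12\Gamma\le\sum_t(\pi^tb^t+\gamma^tm^t)+2A+3A'+3m^T.\tag{B2}$$

*Step 3: the error terms.* Rounding changes each of the two differences in $\Delta^t$ by at most $\xi$. Moreover, $x^{t-1}+y^{t-1}\le m^{t-1}$. So Lemma B.1 gives, for $w\in[0,1]$,

$$w\Delta^t\le\tfrac1{12}m^{t-1}w^2+12J^t+3\xi.\tag{B3}$$

Put $F=12\sum_tJ^t+3\xi T$. Taking $w=|\delta^t|$ in (B3) gives $A\le\Gamma/12+F$.

Next apply (B3) in slot $t+1$ with the same $w$, and use $m^t(\delta^t)^2\le m^{t-1}(\delta^t)^2+|\delta^t|\Delta^t$. This gives $A'\le(\Gamma+A)/12+F$. Hence

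$$2A+3A'\le\tfrac94A+\tfrac14\Gamma+3F\le\tfrac7{16}\Gamma+\tfrac{21}4F\le\tfrac12\Gamma+63\sum_tJ^t+16\xi T.$$

Substitute this in (B2) and cancel $\Gamma/2$. Since $|\pi^t|\le2$ and $|\gamma^t|\le3/2$,

$$\pi^tb^t+\gamma^tm^t\le\pi^t(x^t-y^t)+\gamma^t(x^t+y^t)+5\xi.$$

Finally, $3m^T+Q^T\le5m^T\le5(x^T+y^T)+10\xi$. The lemma follows. ■

Let $X$ be the total volume that is discarded from the real buffer by the end of slot $T$ or remains in it at that time.

**Lemma B.3:**

$$X\le\sum_t\big[c^t(x^t,y^t)+90J^t\big]+5(x^T+y^T)+37\xi T.$$

*Proof:* We use $R^t$ as in Appendix A. Since $R^{t-1}\le Q^{t-1}$, the volume just before Step 5 is at most

$$\max\{R^{t-1}+b^t,\ \hat x^t\}\le\max\{Q^{t-1}+b^t,\ m^t\}=Q^t+D^t.$$

The limit in Step 5 is at least $Q^t-4\xi$, because $Q^t\le2m^t$. So Step 5 discards at most $D^t+4\xi$.

Step 3 discards at most $\kappa^tR^{t-1}+\xi\le2\kappa^t(x^{t-1}+y^{t-1})+\xi$. Lemma B.1 with $w=1$ gives

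$$x^{t-1}+y^{t-1}\le\tfrac{13}{12}(x^t+y^t)+12J^t+\xi/6.$$

Since $\kappa^t\le1$, Step 3 discards at most $3\kappa^t(x^t+y^t)+24J^t+2\xi$.

Add these bounds and $R^T\le Q^T$. The claim follows from Lemma B.2, definition (8), and $63+24\le90$. ■

For the plan's rates $u^t$ on this link and class, put

$$\Psi^t=B(u^t\|x^{t-1})-B(u^t\|x^t)+B(u^t\|y^{t-1})-B(u^t\|y^t),$$

$$M_0=\sum_t\big[(u^t-u^{t-1})_++\kappa^tu^t\big].$$

**Lemma B.4:**

$$\sum_t\big[c^t(u^t,u^t)+90\Psi^t\big]\le200\Lambda M_0-45(x^T+y^T)+36\xi.$$

*Proof:* Set $u^{T+1}=0$ and $I=\sum_t(u^t-u^{t-1})_+$. The sequence $u$ starts and ends at zero, so its total decrease is also $I$. Thus, for any sequence $p^t\in[0,\bar p]$ with $p^0=0$,

$$\sum_tu^t(p^t-p^{t-1})=\sum_tp^t(u^t-u^{t+1})\le\bar p\,I.\tag{B4}$$

Taking $p^t=g(d^{t-1})$ and $\bar p=3/2$ gives

$$\sum_tc^t(u^t,u^t)\le3I+6\sum_t\kappa^tu^t\le6M_0.$$

Let $\varphi(z)=\ln(1+z/\xi)$, which lies in $[0,\Lambda]$ for $z\in[0,W]$. By the definition of $B$,

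$$B(u\|z')-B(u\|z)=(u+\xi)\big(\varphi(z)-\varphi(z')\big)+z'-z.$$

Apply (B4) with $p^t=\varphi(x^t)$, and use $\ln(1+w)\le w/2+1/5$ for $w\ge0$. We get

$$\sum_t\big[B(u^t\|x^{t-1})-B(u^t\|x^t)\big]\le\Lambda I+\xi\varphi(x^T)-x^T\le\Lambda I-\frac{x^T}2+\frac\xi5.$$

The same holds for $y$. Since $I\le M_0$ and $180\Lambda+6\le200\Lambda$, the lemma follows. ■

*Proof of Theorem 5.2:* Fix a node $i$ and a slot $t$. Write the objective (9) as $\Phi(z)-\mathcal B(z\|z^{t-1})$, where $\Phi$ is concave and $\mathcal B$ collects the entropy terms. Let $z^t$ be the maximizer chosen by the node.

The function

$$\Phi(z)-\mathcal B(z\|z^{t-1})+\mathcal B(z\|z^t)$$

is concave, because the difference of the two entropy terms is affine in $z$. At $z^t$ it has the same directional derivatives as (9), so $z^t$ also maximizes it over $Z_i^t$. This gives the standard three-point inequality: for every $z\in Z_i^t$,

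$$\Phi(z^t)-\mathcal B(z^t\|z^{t-1})\ge\Phi(z)-\mathcal B(z\|z^{t-1})+\mathcal B(z\|z^t).$$

The plan provides a point of $Z_i^t$ whose offers and requests both equal $u^t$. Substitute this point, sum over nodes and slots, and use the last assertion of Lemma 4.1:

$$\sum_{t,i}\tilde U_i^t(s_i^t)-\sum_{t,e,\ell}\theta_\ell\big[c_{e\ell}^t(x_{e\ell}^t,y_{e\ell}^t)+90J_{e\ell}^t\big]\ \ge\ \mathcal U^*-\sum_{t,e,\ell}\theta_\ell\big[c_{e\ell}^t(u_{e\ell}^t,u_{e\ell}^t)+90\Psi_{e\ell}^t\big].$$

Apply Lemma B.3 on the left and Lemma B.4 on the right. The term $45(x^T+y^T)$ absorbs $5(x^T+y^T)$, and the quantities $\theta_\ell M_0$ sum to $M$. Hence

$$\sum_{t,i}\tilde U_i^t(s_i^t)-\sum_{e,\ell}\theta_\ell X_{e\ell}\ \ge\ \mathcal U^*-200\Lambda M-73\,\xi T|L|\sum_\ell\theta_\ell.\tag{B5}$$

It remains to count the data lost in Step 4. At a non-sink node $i$, the pool of class $\ell$ has volume at most

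$$s_{i\ell}^t+\sum_{e\in L_I(i)}y_{e\ell}^t=\sum_{e\in L_O(i)}x_{e\ell}^t.$$

So at most $\xi|L_O(i)|$ of it is discarded. Rounding the sensing rate loses at most a further $\xi$. A non-sink node without outgoing links neither senses nor requests anything. The loss in Step 4 is therefore at most $2\xi|L|$ per class and slot over the whole network.

Let $\sigma_{i\ell}^t$ be the part of $s_{i\ell}^t$ that is delivered by the end of slot $T$. We have shown that

$$\sum_{t,i}(s_{i\ell}^t-\sigma_{i\ell}^t)\le\sum_eX_{e\ell}+2\xi T|L|.$$

Combining this with (6), (B5) and $\sum_\ell\theta_\ell\le4W$ gives

$$\mathcal U\ \ge\ \mathcal U^*-200\Lambda M-300\,\xi W|L|T\ \ge\ \mathcal U^*-200\Lambda M-\nu T.\qquad■$$
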